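# Kernel Packets at Fractional Smoothness: The Exact Price of a Banded Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel packets give a banded factorization of the Matérn correlation matrix when the smoothness $\nu$ is a half-integer, and they do not exist for other $\nu$. We ask whether changing the covariance removes this obstruction. We allow any surrogate, stationary or not, and measure its distortion by its condition number relative to the Matérn matrix. Let $\delta<1/2$ be the distance from $\nu$ to the nearest integer. On $n$ equally spaced points, the least distortion compatible with a packet factorization of odd degree $k>2\nu$ is
$$n^{(1-4\delta^2)/(k-2\nu)},$$
up to constants independent of $n$ and $k$. The lower bound covers every time-varying state-space model of dimension $(k-1)/2$. In particular, no covariance whose reproducing kernel Hilbert space is a Sobolev space of non-integer order has packets of bounded degree. Thin designs behave differently. When $2\nu$ is not an integer, bounded degree and bounded distortion are compatible on all designs drawn from a set if and only if its Assouad dimension is less than $2\delta$.

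## 1. Introduction

Gaussian process (GP) regression on $n$ points involves a dense $n\times n$ correlation matrix. Chen, Ding and Tuo (2022) showed that for a one-dimensional Matérn correlation of half-integer smoothness $\nu$, this matrix is a quotient of two banded matrices. The reason is that any $2\nu+2$ translates of the kernel have a compactly supported linear combination, called a *kernel packet* (KP). Exact inference then takes linear time.

They also proved that no other Matérn correlation admits a KP. Their proof uses a branch point of the spectral density, so it concerns one exact formula. It does not apply to a perturbed or nonstationary kernel. Yet a modeler usually chooses $\nu$ to express smoothness, and many covariances express the same smoothness.

In this work we ask whether KPs are incompatible with fractional smoothness itself, or only with the Matérn formula. More precisely, how close can a covariance with packets of a given degree come to a Matérn covariance? The answer has the following features.

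- Half-integer smoothness is forced even if stationarity is dropped and every variance may change by a bounded factor.
- On equally spaced designs, we find the least distortion for every degree, up to constants. A stationary surrogate attains it.
- Bounded distortion requires degree of order $\log n$, and this degree suffices.
- The same exponent holds for noisy data, with $n$ replaced by an effective resolution.
- On thin designs, fractional smoothness does allow packets of bounded degree. For $2\nu\notin\mathbb Z$, we characterize the sets on which this happens.

Sections 1.1 and 1.2 give background and earlier work. Section 2 states the results, Section 3 constructs the surrogates, and Section 4 gives examples. Sections 5 and 6 discuss extensions and limitations. Appendix A lists the cited tools, and Appendix B contains the proofs.

### 1.1 A Review of Kernel Packets

Let $K$ be the Matérn correlation with smoothness $\nu>0$ and scale $\omega>0$. Its spectral density is proportional to $(2\nu/\omega^2+\xi^2)^{-s}$, where $s=\nu+1/2$. A *design* is a set $X=\{x_1<\dots<x_n\}\subset[0,1]$, and $\mathbf K=[K(x_i,x_j)]$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\nu$ and $\omega$.

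We write $|\cdot|$ for the Euclidean norm, and
$$\|f\|_\alpha^2=\frac1{2\pi}\int|\hat f(\xi)|^2(1+\xi^2)^\alpha\,d\xi$$
for the squared norm of $H^\alpha(\mathbb R)$. A vector $g\in\mathbb R^n$ is identified with the measure $\sum g_i\delta_{x_i}$, and $f_X$ is the vector of values of $f$ on $X$. The spectral density and duality give
$$g^T\mathbf Kg\asymp\|g\|_{-s}^2,\qquad f_X^T\mathbf K^{-1}f_X\lesssim\|f\|_s^2. \tag{1}$$

A KP of degree $k$ is a nonzero function $\sum_{j=1}^kA_jK(\cdot,a_j)$ with support $[a_1,a_k]$. We say that a matrix $\mathbf C$ has a *KP factorization of degree* $k=2r+1$ if
$$\mathbf C\mathbf A=\boldsymbol\Phi, \tag{2}$$
where $\mathbf A$ is invertible and the $(i,j)$ entries of $\mathbf A$ and $\boldsymbol\Phi$ vanish for $|i-j|>r$. For half-integer $\nu$, Chen et al. (2022) obtain (2) with $\mathbf C=\mathbf K$ and $k=2\nu+2$.

### 1.2 Comparisons with Existing Results

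Table 1 summarizes the closest results.

| Work | Models considered | Error criterion | Conclusion |
|---|---|---|---|
| This paper | All of a given order, stationary or not | Relative | Matching upper and lower bounds |
| Chen et al. (2022) | The Matérn kernel itself | Exact | KPs only for half-integer $\nu$ |
| Ding et al. (2024) | State-space models | Exact | Construction of KPs |
| Bolin et al. (2024) | A rational spectral density | Absolute | Upper bound |
| Andersson and Yehudayoff (2025) | Streaming algorithms for convolution | Exact | Memory equals rational degree |

*Table 1: Comparisons with existing results.*

**Exact representations:** Half-integer Matérn processes have state-space forms (Hartikainen and Särkkä, 2010). Ding, Tuo and Zou (2024) construct KPs for stochastic differential equations with variable coefficients. Conversely, the stationary Markov property of finite order forces the spectral density to be the reciprocal of a polynomial (Pitt, 1971). Our obstruction assumes neither stationarity nor any regularity of the coefficients.

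**Rational approximation:** Karvonen and Särkkä (2016), Loper et al. (2021) and Bolin, Mehandiratta and Simas (2024) approximate stationary GPs by processes with rational spectra. The last paper bounds the absolute covariance error by a root-exponential function of the order. Such a bound does not control the relative error in the small variances that govern interpolation. Our upper bound uses the geometric pole–zero pattern of Oustaloup et al. (2000). What is new is that no nonstationary model improves its rate.

**Lower bounds on memory:** Andersson and Yehudayoff (2025) use Hankel ranks to bound the memory needed for exact online convolution. Song (2026) uses them to study finite-state forecasting under long memory. Our competitors are arbitrary matrices that may differ from the target by a large factor, so the block of high rank must be located adaptively.

**Splines and Hardy inequalities:** For thin designs we use the dual functionals of de Boor (1976). We also use the known link between Assouad dimension and Hardy-type inequalities (see Dyda et al., 2019), and we prove the one-dimensional estimates that we need. The main new step shows that if any bounded order works, then independent divided differences already work.

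## 2. Theory of Kernel Packet Surrogates

From now on, except in Corollary 4, $\nu$ is not a half-integer. Let $m$ be the integer nearest to $\nu$, and put
$$\beta=\nu-m,\qquad\delta=|\beta|,\qquad\theta=\tfrac12+\beta,\qquad\theta'=\tfrac12-\beta.$$
Thus $s=m+\theta$ and $\theta,\theta'\in(0,1)$. All proofs are in Appendix B.

### 2.1 Order and Distortion

For a square matrix $\mathbf M$, let $\mathbf M_{(t)}$ be its block with rows $i>t$ and columns $j\le t$.

**Definition 1.** The *order* of $\mathbf M$ is $\max_t\operatorname{rank}\mathbf M_{(t)}$. A *surrogate* is any symmetric positive definite $n\times n$ matrix $\mathbf C$. Its *distortion* is
$$\kappa(\mathbf C)=\lambda_{\max}(\mathbf K^{-1}\mathbf C)/\lambda_{\min}(\mathbf K^{-1}\mathbf C).$$
We write $\kappa_r(X)$ for the infimum of $\kappa(\mathbf C)$ over surrogates of order at most $r$.

After rescaling, distortion at most $\kappa$ means $\mathbf K\preceq\mathbf C\preceq\kappa\mathbf K$. The variance of every linear combination of the data is then correct within a factor $\kappa$. The distortion is also the condition number obtained by using $\mathbf C$ to precondition $\mathbf K$.

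The order is the quasiseparable order of Eidelman and Gohberg (1999); see also Dewilde and van der Veen (1998). It is at most $r$ for a time-varying state-space model of dimension $r$, for a covariance of bandwidth $r$, and for a rank-$r$ matrix plus a diagonal one. The next statement adds KP factorizations and banded precision matrices to this list.

**Proposition 2.** *A matrix with a KP factorization of degree $2r+1$ has order at most $r$. A surrogate, its inverse and its lower triangular Cholesky factor have the same order.*

### 2.2 The Optimal Distortion

**Theorem 3.** *Let $r\ge m$, $k=2r+1$, $0<h\le1$, and*
$$\gamma=\frac{1-4\delta^2}{k-2\nu}.$$

1. *If every closed subinterval of $[0,1]$ of length $h$ meets $X$, then $\kappa_r(X)\gtrsim h^{-\gamma}$.*
2. *If the points of $X$ are at least $h$ apart, then $\kappa_r(X)\lesssim h^{-\gamma}$. For $n\ge k$, this bound is achieved by a surrogate with a KP factorization of degree $k$.*

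*The constants do not depend on $r$. In particular, $\kappa_r(X)\asymp n^\gamma$ for $X=\{1/n,2/n,\dots,1\}$.*

Since $\gamma>0$ for every $r$, the obstruction belongs to the smoothness class.

**Corollary 4.** *Let $\nu>0$, and let $C$ be any covariance on $[0,1]$ whose reproducing kernel Hilbert space is $H^{\nu+1/2}[0,1]$, up to equivalence of norms. Suppose that, for some $k$, any $k$ points carry a KP of $C$. Then $\nu$ is a half-integer.*

Because the constants in Theorem 3 are uniform, we can also solve for the degree.

**Corollary 5.** *There is $c=c(\nu,\omega)$ with the following property. For $\kappa>e^c$, the least odd $k=2r+1>2\nu$ such that $\kappa_r(\{1/n,\dots,1\})\le\kappa$ satisfies*
$$\frac{(1-4\delta^2)\log n}{\log\kappa+c}\le k-2\nu\le\frac{(1-4\delta^2)\log n}{\log\kappa-c}+2.$$

### 2.3 Noisy Data

Noise hides the finest scales, but it leaves the exponent unchanged.

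**Theorem 6.** *Let $X=\{1/n,\dots,1\}$, $r\ge m$ and $0<\tau\le n$. Replace $\mathbf K$ by $\mathbf K+\tau\mathbf I$ in Definition 1. Then, uniformly in $n$, $r$ and $\tau$,*
$$\kappa_r(X)\asymp N^\gamma,\qquad N=\min\{n,(n/\tau)^{1/(2\nu+1)}\}.$$

### 2.4 Thin Designs

We now draw the designs from an infinite set $E\subset[0,1]$. Its *Assouad dimension* $\dim_AE$ is the infimum of the exponents $d$ with the following property. For some $c$, every interval $I$ and every $0<\epsilon\le|I|$, the set $E\cap I$ can be covered by $c(|I|/\epsilon)^d$ intervals of length $\epsilon$.

**Theorem 7.** *Suppose $2\nu\notin\mathbb Z$, and put $p=\lceil\nu\rceil$. Let $X$ range over the finite subsets of $E$ with more than $p$ points. The following are equivalent.*

1. *There is $r$ such that $\sup_X\kappa_r(X)<\infty$.*
2. *There are surrogates with KP factorizations of degree $2p+1$ whose distortions are bounded uniformly in $X$.*
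3. *$\dim_AE<2\delta$.*

Thus either degree $2p+1$ suffices or no fixed degree does. At the critical dimension, no fixed degree does. This rests on a general fact about bases.

**Theorem 8.** *Let $z_1,\dots,z_n$ be linearly independent vectors in a real Hilbert space whose Gram matrix has order at most $r$. Suppose that*
$$\Big\|\sum_{i\in J}a_iz_i\Big\|\le M\Big\|\sum_{i=1}^na_iz_i\Big\| \tag{3}$$
*for all $a\in\mathbb R^n$ and all intervals $J$ of indices. Then, for some $\Gamma$ depending only on $r$ and $M$,*
$$\Gamma^{-1}\sum a_i^2\|z_i\|^2\le\Big\|\sum a_iz_i\Big\|^2\le\Gamma\sum a_i^2\|z_i\|^2.$$

In other words, a normalized Schauder basis whose Gram matrix has finite order is a Riesz basis. This is false without the assumption on the order (Babenko, 1948).

## 3. Construction of the Surrogates

### 3.1 Separated Designs

Put $\Omega=2\pi/h$ and $\rho=\Omega^{2/(k-2\nu)}$. Define
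$$S(\xi)=(1+\xi^2)^{-m}R(\xi),\qquad R(\xi)=\prod_{j=1}^{r-m}\frac{1+\xi^2/\rho^{2j}}{1+\xi^2/\rho^{2(j-\theta)}}. \tag{4}$$
Let $S_\infty=\lim_{\xi\to\infty}S(\xi)$, which is zero unless $m=0$. The surrogate in Theorem 3 is
$$\mathbf C_{jl}=\int(S(\xi)-S_\infty)e^{i\xi(x_j-x_l)}\,d\xi+\Omega S_\infty\mathbb 1_{j=l}. \tag{5}$$

Let $\mathcal E_\pm$ be the $r$-dimensional space spanned by $x^le^{\pm x}$ for $0\le l<m$ and by $\exp(\pm\rho^{j-\theta}x)$ for $1\le j\le r-m$. As in Chen et al. (2022) and Ding et al. (2024), the columns of $\mathbf A$ solve small homogeneous systems. For $n\ge k$, column $j$ is a nonzero vector chosen as follows.

1. For $j\le r$, it is supported on $j,\dots,j+r$ and annihilates $\mathcal E_+$.
2. For $r<j\le n-r$, it is supported on $j-r,\dots,j+r$ and annihilates both $\mathcal E_+$ and $\mathcal E_-$.
3. For $j>n-r$, it is supported on $j-r,\dots,j$ and annihilates $\mathcal E_-$.

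### 3.2 Thin Designs

Let $[x_i,\dots,x_j]y$ denote a divided difference of the data $y$, and put $h_i=x_{i+p}-x_i$. The surrogate in Theorem 7 treats these differences as independent:
$$y^T\mathbf C^{-1}y=\sum_{j=1}^p([x_1,\dots,x_j]y)^2+\sum_{i=1}^{n-p}h_i^{2p-2\nu}([x_i,\dots,x_{i+p}]y)^2. \tag{6}$$
Its inverse has bandwidth $p$, so (2) holds with $\mathbf A=\mathbf C^{-1}$ and $\boldsymbol\Phi=\mathbf I$.

## 4. Examples

Table 2 evaluates the exponent in Theorem 3. For instance, at $\nu=1$, packets of degree $3$, $5$ and $7$ cost distortions of order $n$, $n^{1/3}$ and $n^{1/5}$.

| | $k=3$ | $k=5$ | $k=7$ | $k=11$ |
|---|---|---|---|---|
| $\nu=1/4$ | $3/10$ | $1/6$ | $3/26$ | $1/14$ |
| $\nu=1$ | $1$ | $1/3$ | $1/5$ | $1/9$ |
| $\nu=5/4$ | $3/2$ | $3/10$ | $1/6$ | $3/34$ |

*Table 2: The exponent $\gamma$.*

Now let $2\nu\notin\mathbb Z$. The set $\{2^{-j}:j\ge0\}$ has Assouad dimension $0$, so (6) has bounded distortion on it. The set $\{1/j:j\ge1\}$ has Assouad dimension $1$, so no fixed degree gives bounded distortion there. On the middle-third Cantor set, a fixed degree suffices exactly when $\delta>\log2/(2\log3)\approx0.315$. It suffices for $\nu=1.4$ and fails for $\nu=1.3$.

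## 5. Possible Extensions

For a product Matérn correlation on a full grid, one can take the Kronecker product of the surrogates above. The eigenvalues of a Kronecker product are the products of the eigenvalues of its factors, so the distortions multiply. Theorem 3 therefore gives the optimal rate among surrogates of product form. We do not know whether other sparse structures on grids do better.

## 6. Conclusions and Discussion

On designs that fill an interval, the restriction of kernel packets to half-integer smoothness survives any bounded change of the covariance. Its cost is an explicit power of the resolution. For $2\nu\notin\mathbb Z$, the restriction disappears exactly below Assouad dimension $2\delta$.

There are three limitations. Our bounds hold up to constants, so they do not determine the degree needed for distortion close to one. Theorem 7 does not cover integer $\nu$, although Theorems 3 and 6 do. Finally, the lower bounds concern bandwidth and state dimension. They do not bound the running time of methods with a different structure, such as multilevel preconditioners.

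# Appendix

## A. Classical Tools

**Lemma 9** (Montgomery and Vaughan, 1974, Corollary 2). *If the points of $X$ are at least $h$ apart, then for every $g\in\mathbb R^n$ and every interval $I$,*
$$\Big|\int_I|\hat g|^2-|I|\,|g|^2\Big|\le\frac{2\pi}h|g|^2.$$

**Lemma 10** (Pólya and Szegő, 1976, Part V, Problem 75). *Let $P_j$ be nonzero real polynomials and $c_j$ distinct real numbers. Then $\sum_jP_j(x)e^{c_jx}$ has fewer than $\sum_j(1+\deg P_j)$ real zeros.*

**Lemma 11** (Stein, 1970, Chapter V; Strichartz, 1967). *Let $0<\alpha<1/2$. For bounded, compactly supported $u$, with constants depending on $\alpha$,*
$$\|u\|_\alpha^2\asymp\|u\|_0^2+\iint\frac{|u(x)-u(y)|^2}{|x-y|^{1+2\alpha}}\,dx\,dy,\qquad\|u\|_{-\alpha}^2\lesssim\iint\frac{|u(x)u(y)|}{|x-y|^{1-2\alpha}}\,dx\,dy.$$
*Multiplication by the indicator of a half-line is bounded on $H^\alpha$, and hence on $H^{-\alpha}$.*

**Lemma 12** (Hardy et al., 1952, Theorem 316). *The integral operator with kernel $1/(x+y)$ on $L^2(0,\infty)$ has norm $\pi$.*

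**Lemma 13** (Hermite–Genocchi formula; see de Boor, 2005). *For $y_0<\dots<y_j$, there is a probability measure $P$ on $[y_0,y_j]$ such that $j!\,[y_0,\dots,y_j]f=\int f^{(j)}\,dP$ for all smooth $f$.*

## B. Technical Proofs

### B.1 Algebraic Properties

**Proof of Proposition 2.** Suppose (2) holds and $j\le t-r$. Then column $j$ of both $\mathbf A$ and $\boldsymbol\Phi$ vanishes below row $t$. These columns of $\mathbf A$ give $t-r$ independent null vectors of $\mathbf C_{(t)}$, which has $t$ columns. Hence its rank is at most $r$.

Next, write $\mathbf C=\mathbf L\mathbf L^T$. Use the subscript $11$ for the leading $t\times t$ block, and let $\mathbf S$ be the Schur complement of $\mathbf C_{11}$. The second claim follows from
$$\mathbf C_{(t)}=\mathbf L_{(t)}\mathbf L_{11}^T,\qquad(\mathbf C^{-1})_{(t)}=-\mathbf S^{-1}\mathbf C_{(t)}\mathbf C_{11}^{-1}.\qquad\blacksquare$$

### B.2 The Lower Bound

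We choose nested intervals and attach test functions and test functionals to them alternately. Pairing these across one cut produces a nonsingular matrix of size $r+1$.

**Proof of Theorem 3, Part 1.** Let $\mathbf C=\mathbf L\mathbf L^T$ have order at most $r$, with $\mathbf L$ lower triangular. Rescale so that $\mathbf K\preceq\mathbf C\preceq\lambda^2\mathbf K$, where $\lambda^2=\kappa(\mathbf C)$. We regard vectors as functions on $X$.

Put $q=r-m+1$, and let $Q\ge2$ be a large constant depending only on $\nu$ and $\omega$. Set $\ell_1=1$ and $\ell_{a+1}=\ell_a/T_a$, where
$$T_a=(Q\lambda)^{1/\theta}\ \text{ for odd }a,\qquad T_a=(Q\lambda)^{1/\theta'}\ \text{ for even }a.$$
Since $q/\theta+(q-1)/\theta'=(q-\theta)/(\theta\theta')=2/\gamma$, we have $\ell_{2q}=(Q\lambda)^{-2/\gamma}$. We will derive a contradiction from
$$\ell_{2q}\ge8(m+1)h. \tag{7}$$
This gives $\lambda^2>Q^{-2}(8(m+1)h)^{-\gamma}$, which proves the claim because $\gamma\le1+2\beta<2$.

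We will choose intervals $I_a=[y_a,y_a+\ell_a)$ for $1\le a\le2q$. The first is $I_1=[0,1)$, and $I_{a+1}$ lies in the middle half of $I_a$. We begin by describing the objects attached to an interval once it has been chosen.

*Test functions, for odd $a$.* Fix a smooth $\chi$ supported in $[0,2]$ and equal to $1$ on $[1/4,1]$. Put
$$f_{a,j}(x)=(x-y_a)^j\chi\big((x-y_a)/\ell_a\big),\qquad w_{a,j}=\mathbf L^{-1}(f_{a,j})_X.$$
We use all $0\le j\le m$ when $a=1$, and only $j=m$ otherwise. As $\mathbf L^{-1}$ is lower triangular, $w_{a,j}$ vanishes to the left of $I_a$. By $\mathbf C^{-1}\preceq\mathbf K^{-1}$, (1) and scaling,
$$|w_{a,j}|\lesssim\|f_{a,j}\|_s\lesssim\ell_a^{m+1/2-s}=\ell_a^{-\beta}. \tag{8}$$

*Test functionals, for even $b$.* Cut each outer quarter of $I_b$ into $2(m+1)$ equal pieces. By (7), the closure of each odd-numbered piece contains a design point. This gives $m+1$ nodes in each outer quarter, with mutual distances $\gtrsim\ell_b$.

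Let $g_{b,i}$ send data to the coefficient of $x^i$ in their interpolating polynomial of degree at most $m$ at the right-hand nodes. Define $g'_{b,i}$ in the same way with the left-hand nodes. We use all $0\le i\le m$ when $b=2$, and only $i=m$ otherwise.

By Lagrange's formula, both vectors have $\ell^1$ norm $\lesssim\ell_b^{-m}$. Their difference annihilates polynomials of degree at most $m$. By Taylor's theorem, its Fourier transform has modulus $\lesssim\ell_b^{-m}\min\{1,|\ell_b\xi|^{m+1}\}$. Since $1/2<s<m+1$, the vector $v_{b,i}=\mathbf L^T(g_{b,i}-g'_{b,i})$ satisfies
$$|v_{b,i}|\lesssim\lambda\|g_{b,i}-g'_{b,i}\|_{-s}\lesssim\lambda\ell_b^{s-1/2-m}=\lambda\ell_b^\beta. \tag{9}$$
As $\mathbf L^T$ is upper triangular, $v_{b,i}$ vanishes to the right of $I_b$, and it equals $\mathbf L^Tg_{b,i}$ on $[y_b+\ell_b/4,\infty)$.

*Choice of the intervals.* For odd $a$ and even $b$, define measures on $X$ with point masses
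$$\mu_a(x)=c\,\ell_a^{2\beta}\sum_jw_{a,j}(x)^2,\qquad\mu_b(x)=c\,\lambda^{-2}\ell_b^{-2\beta}\sum_iv_{b,i}(x)^2.$$
By (8) and (9), a small $c=c(\nu,\omega)$ makes all total masses at most $1$. For indices of either parity, put
$$V_a=\sum_{b<a}8^{b-a}\frac{\ell_b}{\ell_a}\mu_b(I_a),\qquad V_1=0.$$
The middle half of $I_a$ contains at least $T_a/4$ disjoint candidates for $I_{a+1}$. The average of $V_{a+1}$ over them is at most
$$\frac4{T_a}\sum_{b\le a}8^{b-a-1}\frac{\ell_b}{\ell_{a+1}}\mu_b(I_a)\le\frac{V_a+1}2.$$
We can therefore choose the intervals successively so that every $V_a\le1$. In particular,
$$\mu_b(I_a)\le8^{a-b}\ell_a/\ell_b\qquad\text{whenever }b<a. \tag{10}$$

*The test matrix.* Let $x_*$ be the midpoint of $I_{2q}$. Let $\Pi$ be the coordinate projection onto the design points in $[0,x_*]$, and let $t$ be their number. Define the matrix $\mathbf T$, of size $m+q=r+1$, by
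$$\mathbf T_{(b,i),(a,j)}=g_{b,i}^T\mathbf L\Pi w_{a,j}.$$
Every $g_{b,i}$ is supported to the right of $x_*$. Thus $\mathbf T$ factors through $\mathbf L_{(t)}$, and Proposition 2 gives $\operatorname{rank}\mathbf T\le r$.

Suppose $a<b$. Then $f_{a,j}=(x-y_a)^j$ on $I_b$, and either $y_a=0$ or $i=j=m$. Hence $g_{b,i}^T\mathbf Lw_{a,j}=\mathbb 1_{i=j}$. The entry of $\mathbf T$ differs from this by $v_{b,i}^T(\mathbf I-\Pi)w_{a,j}$, which involves only points of $I_b$. By Cauchy–Schwarz, (9) and (10),
$$|\mathbf T_{(b,i),(a,j)}-\mathbb 1_{i=j}|\lesssim\lambda\ell_b^\beta\ell_a^{-\beta}\mu_a(I_b)^{1/2}\le\lambda\,8^{(b-a)/2}(\ell_b/\ell_a)^\theta. \tag{11}$$

Suppose $a>b$. Then $\Pi w_{a,j}$ is supported in $I_a$, where $\mathbf L^Tg_{b,i}=v_{b,i}$. By (8) and (10),
$$|\mathbf T_{(b,i),(a,j)}|\lesssim\lambda\ell_b^\beta\mu_b(I_a)^{1/2}\ell_a^{-\beta}\le\lambda\,8^{(a-b)/2}(\ell_a/\ell_b)^{\theta'}. \tag{12}$$

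In both (11) and (12), the first step between the two levels contributes exactly $(Q\lambda)^{-1}$ to the power of the length ratio. Take $Q^{\min(\theta,\theta')}\ge6$. Then each further step contributes at most $1/6$, so both bounds are $\lesssim Q^{-1}2^{-|a-b|}$.

Let $\mathbf T_0$ be the direct sum of $\mathbf I_m$ and the $q\times q$ lower triangular matrix of ones. In the maximum row sum norm, we have shown that $\|\mathbf T-\mathbf T_0\|_\infty\lesssim Q^{-1}$, uniformly in $q$. Also $\|\mathbf T_0^{-1}\|_\infty\le2$. Hence $\mathbf T$ is invertible for large $Q$, a contradiction. $\blacksquare$

### B.3 The Upper Bound and Consequences

**Proof of Theorem 3, Part 2.** We first show that
$$1\lesssim S(\xi)(1+\xi^2)^s\lesssim\Omega^\gamma\qquad(|\xi|\le\Omega). \tag{13}$$
For $u>0$, write $\log(1+u^2)=2\log\max(1,u)+\varphi(\log u)$, where $\varphi(x)=\log(1+e^{-2|x|})$ has total variation $2\log2$. The intervals $[\rho^{j-\theta},\rho^j]$ are disjoint. So for $\xi\ge0$, the function $R$ is within a factor $4$ of
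$$R_0(\xi)=\prod_{j=1}^{r-m}\frac{\max(1,\xi/\rho^j)^2}{\max(1,\xi/\rho^{j-\theta})^2}.$$
The function $R_0(\xi)\max(1,\xi)^{2\theta}$ equals $1$ on $[0,1]$. On each $[\rho^{j-1},\rho^{j-\theta}]$ it rises from $1$ to $\rho^{2\theta\theta'}=\Omega^\gamma$. On $[\rho^{j-\theta},\rho^j]$ it falls back to $1$. This pattern continues up to $\rho^{r-m+1-\theta}=\Omega$, which proves (13).

Next we remove the high frequencies. Let $W\ge0$ be even and nonincreasing on $[0,\infty)$. Suppose $W(\xi)\lesssim W(\Omega)(\Omega/\xi)^\alpha$ for $\xi\ge\Omega$, with a fixed $\alpha>1$. Lemma 9 gives
$$\int_{|\xi|>\Omega}W|\hat g|^2\le4\Omega|g|^2\sum_{j\ge1}W(j\Omega)\lesssim W(\Omega)\,\Omega|g|^2\le\int_{-\Omega}^\Omega W|\hat g|^2. \tag{14}$$
This applies to $(1+\xi^2)^{-s}$ with $\alpha=2s$.

It also applies to $S-S_\infty$, with $\alpha=2$ and implied constant $2$. If $m\ge1$, this is because $R$ is nonincreasing. If $m=0$, the poles and zeros interlace, so $S-S_\infty$ is a combination of the functions $(\rho^{2(j-\theta)}+\xi^2)^{-1}$ with positive coefficients, and $\rho^{j-\theta}\le\Omega$.

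For the diagonal term of (5), Lemma 9 gives $\Omega|g|^2\asymp\int_{-\Omega}^\Omega|\hat g|^2$. Therefore
$$g^T\mathbf Cg\asymp\int_{-\Omega}^\Omega S|\hat g|^2,\qquad g^T\mathbf Kg\asymp\int_{-\Omega}^\Omega(1+\xi^2)^{-s}|\hat g|^2.$$
Now (13) gives $\kappa(\mathbf C)\lesssim h^{-\gamma}$.

By partial fractions, there is $\psi\in\mathcal E_-$ such that $\mathbf C_{ij}=\psi(x_i-x_j)$ for $i>j$. For fixed $x$, the function $\psi(x-\cdot)$ lies in $\mathcal E_+$. Hence $\mathbf C$ has order at most $r$. Moreover, if $a$ annihilates $\mathcal E_+$, then $\mathbf Ca$ vanishes to the right of the support of $a$. If $a$ annihilates $\mathcal E_-$, then $\mathbf Ca$ vanishes to the left of it. So $\mathbf{CA}$ has bandwidth $r$.

It remains to show that $\mathbf A$ is invertible. By Lemma 10, each column is nonzero at every index of its prescribed support. The first $n-r$ columns end in distinct rows, so they span the annihilator of $\mathcal E_+$. The last $n-r$ columns begin in distinct rows, so they span the annihilator of $\mathcal E_-$. By Lemma 10, the restrictions of $\mathcal E_+$ and $\mathcal E_-$ to $X$ intersect trivially. The two annihilators therefore span $\mathbb R^n$. $\blacksquare$

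**Proof of Corollary 4.** The kernels $C$ and $K$ have the same reproducing kernel Hilbert space on $[0,1]$. By the inclusion theorem of Aronszajn (1950), each is dominated by a constant multiple of the other. Thus the matrices $\mathbf C=[C(x_i,x_j)]$ have bounded distortion. The KPs make any $k$ columns of $\mathbf C_{(t)}$ dependent, so the order is less than $k$. Unless $\nu$ is a half-integer, this contradicts Theorem 3 as $h\to0$. $\blacksquare$

**Proof of Corollary 5.** Theorem 3 gives $|\log\kappa_r(X)-\gamma\log n|\le c$. Solve for $k$, noting that $k>2\nu$ is equivalent to $r\ge m$. $\blacksquare$

**Proof of Theorem 6.** For the lower bound, repeat Section B.2 with $h=1/N$. Estimate (8) still holds, because $(\mathbf K+\tau\mathbf I)^{-1}\preceq\mathbf K^{-1}$. Each piece of an outer quarter of $I_b$ now contains $\gtrsim n\ell_b$ design points. Replace $g_{b,i}$ and $g'_{b,i}$ by their averages over that many disjoint choices of nodes. This preserves the location of their supports, their action on polynomials of degree at most $m$, and their $\ell^1$ bounds. In addition,
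$$\tau|g_{b,i}-g'_{b,i}|^2\lesssim\frac\tau n\,\ell_b^{-2m-1}\le\ell_b^{2\beta},$$
since $\ell_b^{2s}\ge N^{-2s}\ge\tau/n$. So (9) holds, and the rest of the proof is unchanged.

For the upper bound, build $S$ with $\Omega=2\pi N$, and replace the diagonal term of (5) by $2\pi nS_\infty+\tau$. Apply (14) with the cutoff $2\pi n$. The two quadratic forms are then comparable to integrals over $|\xi|\le2\pi n$, with weights
$$S(\xi)+\tau/n\qquad\text{and}\qquad(1+\xi^2)^{-s}+\tau/n.$$
For $|\xi|\le\Omega$, (13) places their ratio between constant multiples of $1$ and $N^\gamma$. If $\Omega<|\xi|\le2\pi n$, then $N<n$, so $\tau/n=N^{-2s}\ge(1+\xi^2)^{-s}$. Also $S(\xi)\le S(\Omega)\lesssim N^\gamma\tau/n$. The same bounds on the ratio follow. $\blacksquare$

### B.4 Bases of Bounded Order

The following lemma is a time-varying form of the classical bound on a system norm by the sum of its Hankel singular values (Glover, 1984).

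**Lemma 14.** *Let $\mathbf G$ be symmetric with zero diagonal. If every $\mathbf G_{(t)}$ has nuclear norm at most $\eta$, then the operator norm satisfies $\|\mathbf G\|\le2\pi\eta$.*

**Proof.** Let $a$ be a unit vector with no zero entry. Such vectors are dense in the sphere. Partition $[0,1]$ into consecutive intervals $U_i$ with lengths $a_i^2$ and midpoints $c_i$. Put $\mathbf N_t=[a_ia_j/(c_i-c_j)]_{i>t\ge j}$. Jensen's inequality gives
$$\frac{|a_ia_j|}{c_i-c_j}\le\frac1{|a_ia_j|}\int_{U_i}\int_{U_j}\frac{dy\,dx}{x-y}.$$
The functions $\mathbb 1_{U_i}/|a_i|$ are orthonormal, so Lemma 12 yields $\|\mathbf N_t\|\le\pi$. By telescoping,
$$a^T\mathbf Ga=2\sum_t(c_{t+1}-c_t)\operatorname{tr}(\mathbf N_t^T\mathbf G_{(t)}).$$
The right-hand side has absolute value at most $2\pi\eta$. $\blacksquare$

**Proof of Theorem 8.** In this proof, constants depend only on $r$ and $M$. We prove the upper bound by induction on $r$. For $r=0$ the vectors are orthogonal.

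Let $r\ge1$ and $\epsilon=1/(4\pi(r+1))$. For an interval $J$ of indices, let $\operatorname{cor}(J)$ be the maximum of $\langle x,y\rangle$ over unit vectors
$$x\in\operatorname{span}\{z_i:i<\min J\},\qquad y\in\operatorname{span}\{z_i:i>\max J\}.$$
Put $\operatorname{cor}(J)=0$ if either span is trivial.

*Step 1: if $\operatorname{cor}(J)\ge\epsilon$, the upper bound holds for coefficients supported in $J$.* Take $x,y$ as above with $c=\langle x,y\rangle\ge\epsilon$. Let $e_1,\dots,e_n$ be the Gram–Schmidt basis, so that $L_{ij}=\langle z_i,e_j\rangle$ is the Cholesky factor of the Gram matrix. Put $u_i=\langle z_i,x\rangle$ and $v_j=\langle y,e_j\rangle$.

Since $\sum v_j^2=1$, we can cut $J$ into a bounded number of intervals $J'$, each of which is a single index or satisfies $\sum_{j\in J'}v_j^2\le\epsilon^2/(4M^4)$. By Cauchy–Schwarz, it suffices to treat one interval of the second kind. For $i\in J'$, define
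$$z_i'=\sum_{j\in J',\,j\le i}(L_{ij}-u_iv_j/c)\,e_j.$$
Let $Z=\sum_{J'}a_iz_i$ and $Z'=\sum_{J'}a_iz_i'$. With $P$ the orthogonal projection onto $\operatorname{span}\{e_j:j\in J'\}$,
$$Z'=PZ-\frac1c\sum_{j\in J'}v_j\Big\langle\sum_{i\in J',\,i\ge j}a_iz_i,\ x\Big\rangle e_j.$$
By (3), the last term has norm at most $\|Z\|/(2M)$. The norm $\|PZ\|$ is the distance from $Z$ to the span of the $z_i$ preceding $J'$, which is at least $\|Z\|/M$ by (3). Hence
$$\|Z\|/(2M)\le\|Z'\|\le2\|Z\|. \tag{15}$$
So the $z_i'$ are independent and satisfy (3) with constant $4M^2$.

Their Gram matrix has order at most $r-1$, by the rank reduction of Wedderburn (1934). Indeed, fix $t\in J'$ and put $\mathbf H=\mathbf L_{(t)}$. Write $x=\sum_{j\le t}\xi_je_j$ and $y=\sum_{i>t}\eta_iz_i$. Then $\eta^T\mathbf H\xi=c$, and
$$[L_{ij}-u_iv_j/c]_{i>t\ge j}=\mathbf H-\mathbf H\xi\eta^T\mathbf H/c.$$
The kernel of this matrix contains $\ker\mathbf H$ and also $\xi\notin\ker\mathbf H$. Its rank is therefore at most $r-1$. The block at $t$ of the Gram matrix of the $z'_i$ factors through a submatrix of it. The induction hypothesis and (15) complete Step 1.

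*Step 2: the general case.* Partition the indices from left to right into intervals $J_1,J_2,\dots$, each as short as possible subject to $\operatorname{cor}(J_l)<\epsilon$. Put $Z_l=\sum_{i\in J_l}a_iz_i$. Step 1, applied to $J_l$ without its last index, gives
$$\|Z_l\|^2\lesssim\sum_{i\in J_l}a_i^2\|z_i\|^2.$$

Let $\mathbf G$ be the Gram matrix of the vectors $Z_l/\|Z_l\|$, taken to be $0$ when $Z_l=0$. It has order at most $r$. Obtain $\mathbf G'$ by setting its three central diagonals to zero, so that $\|\mathbf G-\mathbf G'\|\le3$.

The block $\mathbf G'_{(t)}$ has two parts. The rows $l>t+1$ have rank at most $r$ and pair vectors across $J_{t+1}$. The row $l=t+1$ pairs vectors across $J_t$. Each part therefore has operator norm at most $\epsilon\|\mathbf G\|$. By Lemma 14,
$$\|\mathbf G\|\le3+2\pi(r+1)\epsilon\|\mathbf G\|=3+\|\mathbf G\|/2.$$
Thus $\|\sum Z_l\|^2\le6\sum\|Z_l\|^2$, which completes the induction.

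*Step 3: the lower bound.* The dual basis $z_i^*$ in the span of the $z_i$ has the inverse Gram matrix, whose order is at most $r$. By taking adjoints, it satisfies (3), and $\|z_i\|\|z_i^*\|\le M$. Applying the upper bound to it gives
$$\sum a_i^2\|z_i\|^2=\Big\langle\sum a_iz_i,\sum a_i\|z_i\|^2z_i^*\Big\rangle\lesssim\Big\|\sum a_iz_i\Big\|\Big(\sum a_i^2\|z_i\|^2\Big)^{1/2}.\qquad\blacksquare$$

### B.5 Results for Thin Designs

Here $2\nu\notin\mathbb Z$. Put $\sigma=s-p$ and $d=2\delta$. Then
$$0<|\sigma|<\tfrac12,\qquad d=1-2|\sigma|,\qquad2p-2\nu=1-2\sigma.$$
Constants may now depend on $E$ and on the bounds assumed in Theorem 7, but never on $X$.

A *bump* on an interval $I\subset[0,1]$ is a function supported in $I$ whose total variation is bounded by a constant depending only on $p$. A bump satisfies $|\hat u(\xi)|\lesssim\min(|I|,1/|\xi|)$. Hence
$$\|u\|_\alpha^2\lesssim|I|^{1-2\alpha}\qquad(\alpha=\pm\sigma). \tag{16}$$

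Put $I_i=[x_i,x_{i+p}]$ and $D_i=(p-1)!\,h_i[x_i,\dots,x_{i+p}]$. Let $P_i$ be the measure in Lemma 13 for $x_i,\dots,x_{i+p-1}$, and set $B_i(x)=(P_i-P_{i+1})((-\infty,x])$. These are the usual B-splines. The recurrence for divided differences gives
$$D_if=\int B_if^{(p)},\qquad\int B_i=h_i/p.$$
Each $B_i$ is a bump on $I_i$. By telescoping, $\sum_iB_i$ is a bump on $[x_1,x_n]$.

The next construction is due to de Boor (1976).

**Lemma 15.** *There are functions $\psi_i$ such that $\int\psi_iB_j=\mathbb 1_{i=j}$ and $h_i\psi_i$ is a bump on $I_i$. Consequently, $\|\psi_i\|_\sigma^2\lesssim h_i^{-1-2\sigma}$ and $\|B_i\|_{-\sigma}^2\asymp h_i^{1+2\sigma}$.*

**Proof.** The longest gap of $X$ in $I_i$ has length at least $h_i/p$. Let $\zeta$ be a fixed smooth step function, rescaled to rise from $0$ to $1$ across this gap. Put
$$\Psi(x)=\frac{\zeta(x)}{(p-1)!}\prod_{l=i+1}^{i+p-1}(x-x_l),\qquad\psi_i=\Psi^{(p)}.$$
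The function $\Psi$ vanishes at $x_l$ for $l<i+p$. It agrees with a polynomial of degree $p-1$ at $x_l$ for $l>i$. Hence $D_j\Psi=0$ for $j\ne i$, and direct evaluation gives $D_i\Psi=1$. Also, $\psi_i$ is supported in the gap and $|\psi_i'|\lesssim h_i^{-2}$. The norm estimates follow from (16) and $1\le\|\psi_i\|_\sigma\|B_i\|_{-\sigma}$. $\blacksquare$

**Lemma 16.** *If $g=\sum_{j=1}^pb_j[x_1,\dots,x_j]+\sum_ia_iD_i$, then*
$$g^T\mathbf Kg\asymp|b|^2+\Big\|\sum a_iB_i\Big\|_{-\sigma}^2.$$

**Proof.** Put $u=\sum a_iB_i$. As distributions, $\sum a_iD_i=(-1)^pu^{(p)}$, and $\|u^{(p)}\|_{-s}\le\|u\|_{-\sigma}$.

For the reverse inequality, let $\chi$ be smooth, supported in $(-1,2)$ and equal to $1$ on $[0,1]$. Let $F$ equal $x_+^{p-1}/(p-1)!$ for $x\le2$, cut off smoothly beyond $2$. Then $|\hat F(\xi)|\lesssim(1+|\xi|)^{-p}$. Since $u$ is supported in $[0,1]$, we have $u=\chi\cdot(F*u^{(p)})$. Hence $\|u\|_{-\sigma}\lesssim\|u^{(p)}\|_{-s}$.

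By Lemma 13, the Fourier transform of $[x_1,\dots,x_j]$ has modulus at most $|\xi|^{j-1}$. Its $H^{-s}$ norm is thus bounded, as $j-1<\nu$. Applying $g$ to $\chi(x)\prod_{l<j}(x-x_l)$ gives $b_j$, so $|b|\lesssim\|g\|_{-s}$. The triangle inequality and (1) complete the proof. $\blacksquare$

**Lemma 17.** *Suppose $\dim_AE<d$, and let $u_i$ be bumps on $I_i$. Then, for $\alpha=\pm\sigma$,*
$$\Big\|\sum c_iu_i\Big\|_\alpha^2\lesssim\sum c_i^2h_i^{1-2\alpha}.$$

**Proof.** Put $u=\sum c_iu_i$. Almost every point lies in at most $p$ of the intervals $I_i$, so at most $2p$ terms contribute to $u(x)-u(y)$. For $\alpha>0$, the claim follows from Cauchy–Schwarz, Lemma 11 and (16).

Now let $\alpha=-|\sigma|$ and $\Delta(x)=\operatorname{dist}(x,X)$. Choose $d'$ and $\eta$ with $\dim_AE<d'<1-\eta<d$. For any interval $I$ and $\epsilon\le|I|$, the set $\{y\in I:\Delta(y)\le\epsilon\}$ has measure $\lesssim\epsilon(|I|/\epsilon)^{d'}$. Summing over dyadic values of $\epsilon$ gives $\int_I\Delta^{-\eta}\lesssim|I|^{1-\eta}$. It follows that
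$$\int|x-y|^{-d}\Delta(y)^{-\eta}\,dy\lesssim\Delta(x)^{1-d-\eta}.$$
Indeed, $\Delta(y)\ge\Delta(x)/2$ when $|x-y|\le\Delta(x)/2$. Each further dyadic shell of radius $\ell$ contributes $\lesssim\ell^{1-d-\eta}$, and this exponent is negative.

Finally, insert
$$2|u(x)u(y)|\le u(x)^2\frac{\Delta(x)^\eta}{\Delta(y)^\eta}+u(y)^2\frac{\Delta(y)^\eta}{\Delta(x)^\eta}$$
into Lemma 11. Since $\Delta\le h_i$ on $I_i$, we obtain
$$\|u\|_\alpha^2\lesssim\int u^2\Delta^{2|\sigma|}\lesssim\sum c_i^2h_i^{1+2|\sigma|}.\qquad\blacksquare$$

**Proof of Theorem 7.** Consider the statement that, uniformly in $X\subset E$ and $a$,
$$\Big\|\sum a_iB_i\Big\|_{-\sigma}^2\asymp\sum a_i^2h_i^{1+2\sigma}. \tag{17}$$
We show that it is equivalent to each of the three conditions.

*Condition 3 implies (17).* Lemma 17, applied to the $B_i$, gives the upper bound. For the lower bound, put $c_i=a_ih_i^{1+2\sigma}$ and apply Lemma 17 to the bumps $h_i\psi_i$:
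$$\sum a_i^2h_i^{1+2\sigma}=\int\Big(\sum a_iB_i\Big)\Big(\sum c_i\psi_i\Big)\lesssim\Big\|\sum a_iB_i\Big\|_{-\sigma}\Big(\sum a_i^2h_i^{1+2\sigma}\Big)^{1/2}.$$

*Statement (17) implies Condition 2, which implies Condition 1.* The $n$ functionals in Lemma 16 form a triangular basis. For the surrogate (6), the vector $g$ of that lemma satisfies $g^T\mathbf Cg\asymp|b|^2+\sum a_i^2h_i^{1+2\sigma}$. So (17) gives Condition 2. Proposition 2 then gives Condition 1.

*Condition 1 implies (17).* Take $\mathbf C$ of order at most $r$ with $\mathbf K\preceq\mathbf C\preceq\kappa\mathbf K$, where $\kappa$ does not depend on $X$. Give $\mathbb R^n$ the inner product $g^T\mathbf Cg'$, and put $z_i=D_i$. For $i>t$ and $j\le t-p$, the entry $D_i^T\mathbf CD_j$ involves only $\mathbf C_{(t)}$. Hence the Gram matrix has order at most $r+p$.

By Lemma 16, the norm of $\sum a_iz_i$ is comparable to $\|u\|_{-\sigma}$, where $u=\sum a_iB_i$. Almost everywhere,
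$$\sum_{i\le t}a_iB_i=u\,\mathbb 1_{(-\infty,x_{t+1})}+\sum_{t-p<i\le t}a_iB_i\,\mathbb 1_{[x_{t+1},\infty)}.$$
Lemma 15 gives $|a_i|\,\|B_i\|_{-\sigma}\le\|u\|_{-\sigma}\|\psi_i\|_\sigma\|B_i\|_{-\sigma}\lesssim\|u\|_{-\sigma}$. By Lemma 11, every partial sum therefore has norm $\lesssim\|u\|_{-\sigma}$. So (3) holds uniformly in $X$, and Theorem 8 and Lemma 15 give (17).

*Statement (17) implies Condition 3.* Put $I=[x_1,x_n]$. If $\sigma<0$, take all $a_i=1$. Since $\sum B_i$ is a bump on $I$, (16) and (17) give $\sum h_i^d\lesssim|I|^d$. If $\sigma>0$, take $a_i=h_i^{-2\sigma}$. Then
$$\frac1p\sum h_i^d=\int\mathbb 1_I\sum a_iB_i\le\|\mathbb 1_I\|_\sigma\Big\|\sum a_iB_i\Big\|_{-\sigma}\lesssim|I|^{d/2}\Big(\sum h_i^d\Big)^{1/2},$$
which gives the same bound. We have $x_{i+1}-x_i\le h_i$ for $i\le n-p$, and there are fewer than $p$ other gaps. Hence
$$\sum_i(x_{i+1}-x_i)^d\lesssim(x_n-x_1)^d. \tag{18}$$
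This also holds trivially for sets with at most $p$ points.

Fix a finite $X\subset E$ and a dyadic interval $J$ that meets it. Let $n_j$ count the dyadic subintervals of $J$ of length $\epsilon_j=2^{-j}|J|$ that meet $X$. They lie in the $\epsilon_j$-neighborhood of $X\cap J$. If $G$ ranges over the gap lengths of $X\cap J$, then
$$n_j\le2+\sum_G\min(G/\epsilon_j,2).$$
Since $0<d<1$, we have $\sum_j\min(G/\epsilon_j,2)\epsilon_j^d\lesssim G^d$. By (18), there is $\Gamma>1$, independent of $X$ and $J$, such that
$$\sum_{j\ge0}n_j\epsilon_j^d\le\Gamma|J|^d. \tag{19}$$

Let $U_j=\sum_{l\ge j}n_l\epsilon_l^d$. Applying (19) to each of the $n_j$ subintervals gives $U_j\le\Gamma(U_j-U_{j+1})$. Hence $U_j\le(1-1/\Gamma)^jU_0$, and
$$n_j\le\Gamma\,2^{jd}(1-1/\Gamma)^j.$$
This is uniform over finite subsets, so it holds for $E$ itself. Therefore $\dim_AE\le d+\log_2(1-1/\Gamma)<d$. $\blacksquare$

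## References

J. D. Andersson and A. Yehudayoff. On the space complexity of online convolution. arXiv:2505.00181, 2025.

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68, 1950.

K. I. Babenko. On conjugate functions. *Dokl. Akad. Nauk SSSR*, 62, 1948.

D. Bolin, V. Mehandiratta and A. B. Simas. Linear cost and exponentially convergent approximation of Gaussian Matérn processes on intervals. arXiv:2410.13000, 2024.

C. de Boor. On local linear functionals which vanish at all B-splines but one. In *Theory of Approximation with Applications*, Academic Press, 1976.

C. de Boor. Divided differences. *Surveys in Approximation Theory*, 1, 2005.

H. Chen, L. Ding and R. Tuo. Kernel packet: An exact and scalable algorithm for Gaussian process regression with Matérn correlations. arXiv:2203.03116, 2022.

P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.

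L. Ding, R. Tuo and L. Zou. Beyond state space representation: A general theory for kernel packets. arXiv:2402.04022, 2024.

B. Dyda, L. Ihnatsyeva, J. Lehrbäck, H. Tuominen and A. V. Vähäkangas. Muckenhoupt $A_p$-properties of distance functions and applications to Hardy–Sobolev-type inequalities. *Potential Analysis*, 50, 2019.

Y. Eidelman and I. Gohberg. On a new class of structured matrices. *Integral Equations and Operator Theory*, 34, 1999.

K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 39, 1984.

G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.

J. Hartikainen and S. Särkkä. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. In *IEEE MLSP*, 2010.

T. Karvonen and S. Särkkä. Approximate state-space Gaussian processes via spectral transformation. In *IEEE MLSP*, 2016.

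J. Loper, D. Blei, J. P. Cunningham and L. Paninski. A general linear-time inference method for Gaussian processes on one dimension. *J. Mach. Learn. Res.*, 22, 2021.

H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.* (2), 8, 1974.

A. Oustaloup, F. Levron, B. Mathieu and F. M. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 47, 2000.

L. D. Pitt. A Markov property for Gaussian processes with a multidimensional parameter. *Arch. Rational Mech. Anal.*, 43, 1971.

G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

R. S. Strichartz. Multipliers on fractional Sobolev spaces. *J. Math. Mech.*, 16, 1967.

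J. H. M. Wedderburn. *Lectures on Matrices*. American Mathematical Society, 1934.
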